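# A Short Proof of Prior-Dependent Regret Bounds in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper simplifies the analysis of Bayesian algorithms for *online learning to rank (OLTR)*. Kveton et al. (2022) bounded the Bayes regret of BayesUCB and Thompson sampling with beta priors in the document-based and cascade models. We prove both of their theorems by one short argument, which rests on a single moment of the posterior and needs no external concentration result. The argument also strengthens the bounds. It replaces the list length $K$ by the expected optimal reward, which removes a factor of $\sqrt{K}$ in the cascade model.

## 1 INTRODUCTION

In *online learning to rank (OLTR)*, an agent repeatedly shows $K$ out of $L$ items to users and learns from their clicks. Exploration is costly, and a good prior on the items should reduce that cost. Kveton et al. (2022) made this precise for BayesUCB (Kaufmann et al., 2012) and *Thompson sampling (TS)* (Thompson, 1933). Their main result is a Bayes regret bound whose leading term vanishes as the prior concentrates. It appears as their Theorem 1 for the document-based click model and as their Theorem 2 for the cascade model.

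Their analysis is built on confidence intervals. It splits the regret according to whether all intervals hold, bounds their widths by the sub-Gaussianity theorem of Marchal and Arbel (2017), and adds up the widths by the Cauchy-Schwarz inequality. The cascade model needs a second proof, in which a pair of telescoping identities linearizes the reward.

We make two contributions. First, we give a proof that uses none of these steps. The main idea is to compare an upper confidence bound with the posterior mean after shrinking it by a factor $q = \delta^{1/s}$, which is common to all items and rounds. Markov's inequality for the $s$-th moment shows that the remaining difference is inversely proportional to the number of observations, including prior pseudo-counts. These differences form a harmonic sum. The shrinking costs a fraction $1-q$ of the optimal reward, and we choose $s$ at the end to balance the two terms.

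Second, we obtain a better bound with no extra work. Since the cost of shrinking is proportional to the optimal reward, this reward takes the place of $K$.

## 2 SETTING

We write $[L] = \{1, \dots, L\}$. Inequalities and maxima of vectors are entrywise. A *list* $I = (I(1), \dots, I(K))$ consists of $K$ distinct items from $[L]$. The *top list* of $x \in [0,1]^L$ contains the $K$ items with the largest entries in descending order, with ties broken by a fixed rule.

The problem is that of Kveton et al. (2022). The *attraction probabilities* $\theta_i \sim \mathrm{Beta}(\alpha_i, \beta_i)$ of the items are drawn independently, and the agent knows only $\alpha_i, \beta_i > 0$. Given $\theta$, the *attractions* $Y_{i,t} \sim \mathrm{Ber}(\theta_i)$ are independent over items $i \in [L]$ and rounds $t \in [n]$.

In round $t$, the agent picks a list $I_t$ using its own randomness and the *history* $H_t$ of earlier lists and feedback. The user examines some items of $I_t$, as specified by a click model (Section 4.1). Let $O_{i,t} \in \{0,1\}$ indicate that item $i$ is examined, in which case the agent observes $Y_{i,t}$. The *reward* is the number of clicks, $\sum_{i=1}^L O_{i,t} Y_{i,t}$.

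Let $\mu_I(x)$ be the mean reward of list $I$ under attraction probabilities $x$. In both models below, the top list of $x$ maximizes $\mu_I(x)$. With $I_*$ denoting the top list of $\theta$, the *Bayes regret* is

$$R(n) = \mathbb{E}\left[\sum_{t=1}^n \big(\mu_{I_*}(\theta) - \mu_{I_t}(\theta)\big)\right],$$

where the expectation includes the draw of $\theta$.

## 3 ALGORITHMS

In both models, the feedback of round $t$ has likelihood $\prod_{i : O_{i,t} = 1} \theta_i^{Y_{i,t}} (1-\theta_i)^{1-Y_{i,t}}$. So the posterior of $\theta$ given $H_t$ is $P_t = \prod_{i=1}^L \mathrm{Beta}(\alpha_{i,t}, \beta_{i,t})$, where

$$\alpha_{i,t} = \alpha_i + \sum_{\ell < t} O_{i,\ell} Y_{i,\ell}\,, \qquad \beta_{i,t} = \beta_i + \sum_{\ell < t} O_{i,\ell} (1 - Y_{i,\ell})\,.$$

Its mean $\hat\theta_t$ has entries $\hat\theta_{i,t} = \alpha_{i,t} / (\alpha_{i,t} + \beta_{i,t})$. For $\delta \in (0,1]$, the *upper confidence bound* $U_{i,t} \in [0,1]$ is the posterior quantile defined by

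$$\mathbb{P}(\theta_i \geq U_{i,t} \mid H_t) = \delta\,.$$

BayesUCB recommends the top list of $U_t = (U_{i,t})_{i=1}^L$. TS recommends the top list of a fresh sample from $P_t$. For TS, the parameter $\delta$ appears only in the analysis.

## 4 DOCUMENT-BASED AND CASCADE MODELS

We analyze the two click models together.

### 4.1 Click Models

Let $e_{I,i}(x)$ be the probability that item $i$ is examined when list $I$ is shown and the attraction probabilities are $x$. It is zero for $i \notin I$.

In the *document-based click model (DCTR)* (Craswell et al., 2008), the whole list is examined. Hence

$$e_{I,I(k)}(x) = 1\,, \qquad \mu_I(x) = \sum_{i \in I} x_i\,.$$

In the *cascade model (CM)* (Richardson et al., 2007; Craswell et al., 2008), the user reads from the top and leaves after the first click. Hence

$$e_{I,I(k)}(x) = \prod_{j < k} (1 - x_{I(j)})\,, \qquad \mu_I(x) = 1 - \prod_{i \in I} (1 - x_i)\,.$$

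In either model, whether an item is examined does not depend on its own attraction, and so

$$\mu_I(x) = \sum_{i=1}^L e_{I,i}(x)\, x_i\,. \tag{1}$$

The formulas above also show that $\mu_I(x)$ is non-decreasing in $x$, while $e_{I,i}(x)$ is non-increasing in $x$.

### 4.2 Regret Bound

Our bound is stated below. Its proof uses two lemmas, which are proved in Appendix A in one display each.

**Theorem 1.** *Let*

$$\bar\mu = \mathbb{E}[\mu_{I_*}(\theta)]\,, \qquad \Lambda = \log\left(1 + \frac{n}{L} \sum_{i=1}^L \frac{1}{\alpha_i + \beta_i}\right).$$

*For any $\delta \in (0,1]$, in both the DCTR and the CM, BayesUCB and TS satisfy*

$$R(n) \leq \sqrt{2 \bar\mu L n \log(1/\delta)\, \Lambda} + L \delta n\,.$$

Theorems 1 and 2 of Kveton et al. (2022) assert that

$$R(n) \leq \sqrt{2 K L n \log(1/\delta)\, \Lambda} + 2 L \delta n$$

in the DCTR and the CM, respectively. Both follow because $\bar\mu \leq K$. Their statements carry the qualifier "with probability $1-\delta$", which is not needed, since $R(n)$ is a deterministic quantity.

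In the CM, there is at most one click per round, and so $\bar\mu \leq 1$. The resulting bound does not depend on $K$. In the DCTR, the gain is largest when the prior favors low attraction probabilities.

### 4.3 Proof of Theorem 1

Fix an integer $s \geq 1$, and let

$$q = \delta^{1/s}\,, \qquad c_{i,t} = \frac{s-1}{2(\alpha_{i,t} + \beta_{i,t} + 1)}\,.$$

Lemma 2 (Appendix A), applied to the posterior of each item, gives

$$q\, U_t \leq \hat\theta_t + c_t\,. \tag{2}$$

**One round:** Write $\mathbb{E}_t[\cdot] = \mathbb{E}[\cdot \mid H_t]$. For both algorithms,

$$\begin{aligned}
q\, \mathbb{E}_t[\mu_{I_*}(\theta)] - L\delta
&\overset{(a)}{\leq} q\, \mathbb{E}_t[\mu_{I_*}(U_t)]
\overset{(b)}{\leq} q\, \mathbb{E}_t[\mu_{I_t}(U_t)] \\
&\overset{(c)}{\leq} \mathbb{E}_t\Big[\mu_{I_t}(\hat\theta_t) + \sum_{i=1}^L e_{I_t,i}(\hat\theta_t)\, c_{i,t}\Big]
\overset{(d)}{=} \mathbb{E}_t\Big[\mu_{I_t}(\theta) + \sum_{i=1}^L O_{i,t}\, c_{i,t}\Big]\,.
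\end{aligned} \tag{3}$$

The steps are justified as follows.

(a) We have $\theta_i \leq U_{i,t} + \mathbb{1}\{\theta_i \geq U_{i,t}\}$. So Lemma 3 (Appendix A), with factor $1$, gives $\mu_{I_*}(\theta) \leq \mu_{I_*}(U_t) + \sum_i \mathbb{1}\{\theta_i \geq U_{i,t}\}$. The last sum has conditional mean $L\delta$, and $q \leq 1$.

(b) In BayesUCB, $I_t$ maximizes $\mu_I(U_t)$. In TS, equality holds, because given $H_t$ the vector $U_t$ is fixed and $I_t$ has the same law as $I_*$ (Russo and Van Roy, 2014).

(c) This is Lemma 3 applied to (2).

(d) Given $H_t$ and $I_t$, the law of $\theta$ is still the product $P_t$. Thus the attractions $Y_{i,t}$ are conditionally independent Bernoulli variables with means $\hat\theta_{i,t}$. Both sides are therefore equal to $\mathbb{E}_t[\sum_i O_{i,t}(Y_{i,t} + c_{i,t})]$.

**All rounds:** If item $i$ is examined for the $j$-th time in round $t$, then $\alpha_{i,t} + \beta_{i,t} + 1 = \alpha_i + \beta_i + j$. Comparing a sum with an integral, and then using the concavity of the logarithm, we get

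$$\sum_{t=1}^n \sum_{i=1}^L \frac{O_{i,t}}{\alpha_{i,t} + \beta_{i,t} + 1}
\leq \sum_{i=1}^L \sum_{j=1}^n \frac{1}{\alpha_i + \beta_i + j}
\leq \sum_{i=1}^L \log\left(1 + \frac{n}{\alpha_i + \beta_i}\right) \leq L\Lambda\,. \tag{4}$$

Now take expectations in (3), sum over $t$, and apply (4). This yields

$$R(n) \leq (1-q)\, \bar\mu n + \frac{s-1}{2} L\Lambda + L\delta n\,.$$

Finally, let $s_* = \sqrt{2 \bar\mu n \log(1/\delta) / (L\Lambda)}$ and choose $s = \lfloor s_* \rfloor + 1$. Since $1 - q \leq \log(1/\delta)/s$ and $s - 1 \leq s_* \leq s$,

$$R(n) \leq \frac{L\Lambda}{2}\left(\frac{s_*^2}{s} + s - 1\right) + L\delta n \leq L \Lambda s_* + L\delta n\,,$$

which is the claim. □

## 5 RELATED WORK

Table 1 lists the closest bounds for the CM.

| Work | Algorithms | Regret | Bound |
|---|---|---|---|
| Kveton et al. (2022) | BayesUCB, TS | Bayes | $\sqrt{2KLn\log(1/\delta)\Lambda} + 2L\delta n$ |
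| Vial et al. (2022) | CascadeKL-UCB, CascadeUCB-V | Frequentist | $\sqrt{Ln}$, up to constant and logarithmic factors |
| Theorem 1 | BayesUCB, TS | Bayes | $\sqrt{2Ln\log(1/\delta)\Lambda} + L\delta n$ |

Table 1: Gap-free regret bounds in the cascade model.

The only earlier proof of the prior-dependent bounds that we know of is that of Kveton et al. (2022). We keep two of its steps: (b) in (3), which is due to Russo and Van Roy (2014), and the summation (4). Later analyses of related problems still use the tools that we avoid. Azizi et al. (2023) rely on the telescoping identity to study Gaussian TS in the CM. Atsidakou et al. (2023) rely on the theorem of Marchal and Arbel (2017) for logarithmic Bayes regret bounds in Bernoulli bandits.

Online learning in the CM goes back to Kveton et al. (2015) and Combes et al. (2015). Vial et al. (2022) discovered that the factor $\sqrt{K}$ is avoidable in this model. They removed it using variance-aware confidence intervals, and proved a minimax lower bound that matches up to logarithmic factors. Theorem 1 is a prior-dependent Bayesian counterpart of their upper bound, and makes no claim about frequentist regret. Bounds that scale with the performance of the best action are called first-order. Bubeck and Sellke (2020) proved such bounds for TS in semi-bandits, in terms of the optimal loss and by information-theoretic methods.

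Our ingredients also have precedents. Elder (2016) used the raw moments of the beta distribution to prove its sub-Gaussianity, by bounding the moment generating function term by term. Lemma 2 starts from the same formula but needs only one moment. Weighting errors by examination probabilities appears in Kveton et al. (2015), and the case $q = 1$ of Lemma 3 is a one-sided form of the triggering-probability smoothness condition of Wang and Chen (2017). Our parameter $s$ plays a role similar to the inverse temperature in O'Donoghue (2021) and O'Donoghue and Lattimore (2021), who bound Bayes regret through posterior cumulant generating functions.

## 6 CONCLUSIONS

The prior-dependent regret bounds of Kveton et al. (2022) in the DCTR and the CM follow from one posterior moment, the monotonicity of the click model, and a harmonic sum. The same proof covers both algorithms and both models, and it replaces $K$ by the expected optimal reward.

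Kveton et al. (2022) also state a corollary for the dependent click model, which they deduce from their cascade theorem by a reduction of Katariya et al. (2016). We have not revisited that reduction. A direct analysis would need more care, because with last-click feedback, whether an item counts as observed can depend on its own attraction.

## A TECHNICAL LEMMAS

**Lemma 2.** *Let $X \sim \mathrm{Beta}(\alpha, \beta)$, and let $u \in [0,1]$ satisfy $\mathbb{P}(X \geq u) = \delta$. Then for every integer $s \geq 1$,*

$$\delta^{1/s} u \leq \frac{\alpha}{\alpha+\beta} + \frac{s-1}{2(\alpha+\beta+1)}\,.$$

*Proof.* By Markov's inequality, $\delta u^s \leq \mathbb{E}[X^s] = B(\alpha+s,\beta)/B(\alpha,\beta)$, where $B$ is the beta function. Writing out this ratio and bounding a geometric mean by the arithmetic mean, we get

$$\delta^{1/s} u \leq \left(\prod_{j=0}^{s-1} \frac{\alpha+j}{\alpha+\beta+j}\right)^{1/s}
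\leq \frac{1}{s} \sum_{j=0}^{s-1} \frac{\alpha+j}{\alpha+\beta+j}
\leq \frac{1}{s} \sum_{j=0}^{s-1} \left(\frac{\alpha}{\alpha+\beta} + \frac{j}{\alpha+\beta+1}\right).$$

The average of $j$ is $(s-1)/2$. □

**Lemma 3.** *Let $x, y \in [0,1]^L$, $c \in [0,\infty)^L$, and a factor $q \in [0,1]$ satisfy $q y \leq x + c$. Then in both click models and for every list $I$,*

$$q\, \mu_I(y) \leq \mu_I(x) + \sum_{i=1}^L e_{I,i}(x)\, c_i\,.$$

*Proof.* The vector $z = \max\{x, y\}$ also satisfies $q z \leq x + c$. Since $\mu_I$ is non-decreasing and $e_{I,i}$ is non-increasing,

$$q\, \mu_I(y) \leq q\, \mu_I(z) = \sum_{i=1}^L e_{I,i}(z)\, q z_i \leq \sum_{i=1}^L e_{I,i}(x)(x_i + c_i) = \mu_I(x) + \sum_{i=1}^L e_{I,i}(x)\, c_i\,,$$

where both equalities are (1). □
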